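# How Long Should I Look? Search without Priors among Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent sees a known number $n\ge 2$ of offers, drawn independently from one unknown distribution on $[0,1]$, and must accept one without recall. Her loss is her shortfall in expected payoff relative to an agent who knows the distribution. Bergemann and Schlag showed that minimax loss equals $1/16$ when $n=2$. We show that it lies between $0.045$ and $0.1304$ for every $n$. The upper bound comes from a randomized reservation price that falls linearly over time. As $n\to\infty$, reservation prices fixed in advance cannot guarantee less than $0.1283$. Minimax loss converges, and deterministic rules attain the same limit. Its exact value for $n\ge3$ remains open.

**Keywords:** search, no recall, minimax loss, optimal stopping, randomization.

**JEL codes:** D83, C61, D81

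## 1 Introduction

A searcher who cannot return to past offers has to judge each offer against those still to come. If she does not know their distribution, the offers that teach her about it are the ones she gives up. Bergemann and Schlag (2011) measure the cost of this ignorance by the maximal loss relative to an agent who knows the distribution. Their main result concerns two identically distributed offers in $[0,1]$. It is best to accept the first offer with probability equal to its value. This guarantees a loss of at most $1/16$, while deterministic rules can only guarantee $1/8$. They leave longer searches open, noting without proof tentative lower bounds of $0.075$ for three offers and about $0.066$ for four.

What happens when there are more alternatives? The agent has more observations to learn from, but the informed agent also has more to gain from her knowledge. It is not clear whether loss stays small, whether it vanishes, or whether randomization remains important.

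We answer these questions for independent and identically distributed offers in $[0,1]$, with a known number of offers and no search costs. First we extend the rule of Bergemann and Schlag to any $n$ and show that its loss never exceeds a constant $c\approx0.1303$. For large $n$ this is within two percent of the best guarantee of any reservation prices fixed in advance. Next we show that no rule guarantees a loss of $0.045$ for any $n$, and that three or four offers are strictly harder than two. Finally we show that minimax loss converges and that the advantage of randomizing disappears in the limit.

The method differs from the one used for two offers. There, loss is linear in the distribution once its mean is fixed, which reduces nature's choice to two-point distributions. This linearity fails for $n\ge3$. Instead we bound the payoffs of both agents by integrals against a common measure and compare the integrals.

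The closest recent work is Mahdian et al. (2026). They let arbitrary values in $[0,1]$ arrive in random order and take the best value in hindsight as the benchmark. They show that a linearly falling price guarantees regret $1/4$, that a rule which also uses past offers guarantees $0.190$, and that no rule guarantees less than $0.152$. Their upper bounds carry over to our problem, and $0.190$ is the best earlier bound we know that covers all $n$. Their lower bound does not carry over. A linearly falling price is also analyzed, for a ratio criterion, by Feng et al. (2026). Hill and Kertz (1982) compare the informed agent with hindsight, and Correa et al. (2019) compare the uninformed agent with hindsight. Goldenshluger and Zeevi (2022) use our benchmark and obtain vanishing relative regret over restricted classes of distributions. Schlag and Zapechelnyuk (2021) study search without priors when there is recall and discounting.

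Section 2 sets up the problem. Section 3 contains the bounds for each $n$, Section 4 treats the limit, and Section 5 lists what remains open.

## 2 The Model

There are $n\ge2$ rounds. In round $k$ the agent observes an offer $V_k$. The offers are independent and have a common distribution $G$ on $[0,1]$, which the agent does not know. She either accepts the offer, which ends the search, or rejects it for good. The last offer is always accepted.

A rule $s$ is a measurable map that assigns to each history $(v_1,\dots,v_k)$ a probability of accepting $v_k$. It is deterministic if it only takes the values $0$ and $1$. Its expected payoff is denoted by $\pi(s,G)$.

### 2.1 Measuring Loss

An agent who knows $G$ and has $i$ offers ahead of her obtains $U_i(G)$, where by backward induction (Moser, 1956)

$$U_0=0,\qquad U_{i+1}=E\max\{V_1,U_i\}.$$

The increments $U_{i+1}-U_i=E(V_1-U_i)^+$ are nonincreasing and sum to at most $1$. Hence

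$$U_n(G)-U_l(G)\le \frac{n-l}{n}\qquad\text{for } l\le n. \tag{1}$$

If $G$ has two support points, the informed agent obtains the higher one whenever it is offered.

Loss and minimax loss are defined by

$$L(s,G)=U_n(G)-\pi(s,G),\qquad \bar L(n)=\inf_s\sup_G L(s,G).$$

We write $\bar L_d(n)$ when the infimum is over deterministic rules. Proposition 1 of Bergemann and Schlag (2011) states that $\bar L(2)=1/16$ and $\bar L_d(2)=1/8$.

Our upper bound is the constant

$$c=\max_{0<d<1,\ \lambda>0}\ d\left(e^{-d\lambda}-e^{-\lambda}\right)=\max_{0<d<1}\ (1-d)\,d^{1/(1-d)} . \tag{2}$$

The second form follows from the optimal choice $e^{-\lambda}=d^{1/(1-d)}$. To evaluate it, note that the logarithm of its maximand is

$$\ln(1-d)-\int_0^1\frac{dt}{d+t(1-d)},$$

whose second derivative is below $-1$. At $d=0.394$ the maximand is $0.13031$ to five places and its logarithmic derivative lies in $(0,0.002)$. So $0.1303<c<0.1304$.

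## 3 Any Number of Alternatives

### 3.1 A Falling Reservation Price

With two offers, the minimax rule amounts to drawing a reservation price uniformly from $[0,1]$. With $n$ offers we cut $[0,1]$ into $n-1$ intervals of equal length. In round $k$ we draw the reservation price uniformly from the $k$th highest interval.

**Proposition 1 (Falling Reservation Price)** *Let $n\ge2$. The rule $s^n$ that accepts an offer $v$ in round $k<n$ with probability*

$$\min\big\{1,\ \max\{0,\ (n-1)v-(n-1-k)\}\big\}$$

*satisfies $L(s^n,G)\le c<0.1304$ for every distribution $G$ on $[0,1]$. The deterministic rule $s^n_d$ that accepts $v$ in round $k<n$ if and only if $v\ge (n-k)/(n-1)$ satisfies $L(s^n_d,G)\le c+1/(n-1)$. The maximal loss of each of the two rules converges to $c$ as $n\to\infty$.*

Note that $s^2$ is the minimax rule for two offers. The proof identifies distributions that are asymptotically least favorable for these rules. Most offers are worthless, and an offer of about $0.394$ arrives with probability about $1.54/n$ per round. Such an offer tends to come while the reservation price is still too high.

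**Proof.** Let $N=n-1$ and measure payoffs in units of $1/N$, so that an offer is a random variable $X\in[0,N]$. Define

$$F(x)=P(X\le x),\qquad \Phi(x)=E(X-x)^+,\qquad y(x)=x+\Phi(x)=E\max\{X,x\}.$$

The functions $\Phi$ and $y$ are Lipschitz, with $\Phi'=-(1-F)$ and $y'=F$ almost everywhere. For $\varphi\ge0$ let

$$\alpha(\varphi)=(1-\varphi)^+e^{-\varphi},\qquad \beta(\varphi)=\min\{1,c/\varphi\},\qquad \beta(0)=1.$$

Let $R=N\pi(s^n,G)$ and $W=NU_n(G)$. We will show that

$$N-R\ \le\ \int_0^N F(x)\,\alpha(\Phi(x))\,dx\ \le\ \int_0^N F(x)\,\beta(\Phi(x))\,dx\ \le\ N-W+cN. \tag{3}$$

This gives $W-R\le cN$, which is the first claim.

*The first inequality.* Let $R_j$ be the expected payoff of $s^n$ when $j+1$ offers remain to be seen. So $R_0=EX$ and $R_N=R$. When $j+2$ offers remain, the reservation price $x$ is uniform on $[j,j+1]$. Given $x$, the expected payoff is

$$E[X1_{X>x}]+F(x)R_j=y(x)-F(x)(x-R_j).$$

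Put $D_j=y(j)-R_j$, so that $D_0=0$ and $D_N=N-R$. Fix $j$ and let $p=\Phi(j)-\Phi(j+1)$. Then $\int_j^{j+1}F=1-p\in[0,1]$. We have

$$\int_j^{j+1}\big(y(j+1)-y(x)\big)dx=\int_j^{j+1}F(x)(x-j)\,dx$$

and $x-R_j=D_j+(x-j)-\Phi(j)$. Therefore

$$D_{j+1}=(1-p)D_j+\int_j^{j+1}F(x)\big[2(x-j)-\Phi(j)\big]dx.$$

Substitute $x-j=y(x)-y(j)+\Phi(j)-\Phi(x)$ and use

$$\int_j^{j+1}2F(x)\big(y(x)-y(j)\big)dx=(1-p)^2=\int_j^{j+1}F(x)(1-p)\,dx.$$

With $\delta(x)=\Phi(x)-\Phi(j+1)\ge0$ this yields

$$D_{j+1}=(1-p)D_j+\int_j^{j+1}F(x)\big[1-\Phi(x)-\delta(x)\big]dx. \tag{4}$$

If $\Phi(x)\ge1$, the bracket is nonpositive. Otherwise it is at most $(1-\Phi(x))(1-\delta(x))\le(1-\Phi(x))e^{-\delta(x)}$. In both cases it is at most $e^{\Phi(j+1)}\alpha(\Phi(x))$. As $0\le1-p\le e^{-p}$, induction on (4) gives

$$D_j\le e^{\Phi(j)}\int_0^jF(x)\,\alpha(\Phi(x))\,dx .$$

Take $j=N$ and use $\Phi(N)=0$.

*The second inequality.* Let $H(\varphi)=\int_0^\varphi(\beta-\alpha)$. We first show that $H\ge0$. On $[0,c]$ this holds because $\beta=1\ge\alpha$. For $c<\varphi\le1$ we have

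$$H(\varphi)=c+c\ln(\varphi/c)-\varphi e^{-\varphi}.$$

Every $\lambda>0$ satisfies $\varphi e^{-\varphi}\le c\lambda+\varphi e^{-\lambda}$. This is immediate if $\lambda\le\varphi$, and otherwise it follows from (2) with $d=\varphi/\lambda$. The choice $\lambda=\ln(\varphi/c)$ gives $H(\varphi)\ge0$. Beyond $\varphi=1$ the function $H$ increases, since $\alpha$ vanishes there.

Let $\bar x$ be the largest point in the support of $X$. On $[\bar x,N]$ we have $\Phi=0$, so the two integrands in (3) agree. On $[0,\bar x)$ the odds $F/(1-F)$ are finite and nondecreasing. So the points at which they exceed $t$ form a possibly empty interval with endpoints $x_t$ and $\bar x$. By Fubini's theorem and $\Phi'=-(1-F)$,

$$\int_0^{\bar x}F\cdot(\beta-\alpha)(\Phi)\,dx=\int_0^\infty\!\!\int_{x_t}^{\bar x}(1-F)\cdot(\beta-\alpha)(\Phi)\,dx\,dt=\int_0^\infty H(\Phi(x_t))\,dt\ \ge0 .$$

*The third inequality.* Let $W_i=NU_i(G)$. Then $W_0=0$, $W_{i+1}=y(W_i)$ and $W_n=W$. For $i=0,\dots,N-1$,

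$$\int_{W_i}^{W_{i+1}}F\,dx=y(W_{i+1})-y(W_i)=\Phi(W_{i+1}).$$

On $[W_i,W_{i+1}]$ we have $\beta(\Phi(x))\le\beta(\Phi(W_{i+1}))$. As $\varphi\beta(\varphi)\le c$, each of these $N$ intervals contributes at most $c$ to $\int F\beta(\Phi)$. The remaining interval contributes at most

$$\int_{W_N}^N F\,dx=N-y(W_N)=N-W.$$

This proves (3).

Consider now $s^n_d$, in the original units. It behaves as $s^n$ does when every offer is first rounded down to a multiple of $1/N$. Rounding lowers the informed payoff by at most $1/N$, and true offers are at least as large as rounded ones. Hence $L(s^n_d,G)\le c+1/N$.

Finally, let $(d,\lambda)$ attain the maximum in (2). Let an offer equal $d$ with probability $\lambda/n$ and $0$ otherwise. Under either rule there are at most $Nd+2$ rounds in which $d$ can be accepted. So loss is at least

$$d\left[(1-\lambda/n)^{Nd+2}-(1-\lambda/n)^n\right],$$

which converges to $c$. ■

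### 3.2 Reservation Prices Fixed in Advance

Could a different path of reservation prices do much better? Call $s$ a *cutoff rule* if the agent draws $(\kappa_1,\dots,\kappa_{n-1})$ from some joint distribution before searching, and accepts in round $k<n$ if and only if $v_k\ge\kappa_k$. The cutoffs need not be monotone or independent. Both rules in Proposition 1 are cutoff rules.

**Proposition 2 (Cutoff Rules)** *For $n\ge2$, the maximal loss of every cutoff rule is at least*

$$\frac{3^{1-1/n}-1}{9\sqrt3},$$

*which converges to $2/(9\sqrt3)>0.1283$ as $n\to\infty$.*

So for large $n$, any substantial improvement on Proposition 1 requires a rule outside this class. Nature needs only three distributions to establish this.

**Proof.** Given the cutoffs, let $T(v)\le n$ be the first round in which $v$ would be accepted. The function $T$ is nonincreasing.

For $u\in\{0,\frac13,\frac23\}$ let $G_u$ put probability $q$ on $u$ and $1-q$ on $u+\frac13$. If the offers in rounds $T(u+\frac13),\dots,T(u)$ all equal $u$, the agent ends up with $u$. Hence

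$$L(s,G_u)\ge\tfrac13\left(E\,q^{T(u)-T(u+1/3)+1}-q^n\right).$$

The three exponents sum to at most $n+2$. Since $q^x$ is convex and decreasing in $x$, the average of the three losses is at least $\frac13(q^{(n+2)/3}-q^n)$. Set $q=3^{-3/(2n)}$. ■

### 3.3 Arbitrary Rules

We now allow the agent to use past offers in any way. Loss still cannot be made to vanish.

**Proposition 3 (Limits to Learning)** *For every $n\ge2$ we have $\bar L(n)>0.045$. Moreover $\bar L(3)>0.074$, $\bar L(4)>0.069$, and $\liminf_{n\to\infty}\bar L(n)>0.0529$.*

In particular, minimax loss is larger with three or four offers than with two. We do not confirm the tentative figure of $0.075$ for three offers.

For small $n$ we adapt the least favorable pair of Bergemann and Schlag, in which an intermediate offer is either the best or the worst possible one. For larger $n$ that pair is too easy to tell apart. We then use two distributions with nested supports, which generate the same relative frequencies until the top value appears. Nested supports also underlie the hardness results of Correa et al. (2019) and AmaniHamedani et al. (2026) for the hindsight benchmark.

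**Proof.** For $n=2$ we have $\bar L(2)=1/16$.

Consider $3\le n\le6$. Fix $v\in(0,1)$ and $0<r\le a<1$. Let $G^0$ put probability $r/(1+r)$ on $v$ and the rest on $0$. Let $G^1$ put probability $a$ on $v$ and the rest on $1$. Let $T\le n$ be the random round in which $s$ stops when all offers equal $v$.

Under $G^0$ the agent loses $v$ if the sequence consists of $i$ offers $v$ followed by zeros, where $1\le i<T$. Under $G^1$ she loses $1-v$ if the first $T$ offers equal $v$ and some later offer equals $1$. Thus

$$L(s,G^0)\ge \frac{v}{(1+r)^n}\,E\sum_{i=1}^{T-1}r^i,\qquad L(s,G^1)\ge(1-v)(1-a)\,E\sum_{i=T}^{n-1}a^i .$$

Put $A=(1+r)^{-n}\sum_{i=1}^{n-1}r^i$ and $B=a-a^n$. On $\{1,\dots,n-1\}$, probabilities proportional to $a^i$ stochastically dominate those proportional to $r^i$, because $(a/r)^i$ is nondecreasing. Hence

$$\frac{L(s,G^0)}{vA}+\frac{L(s,G^1)}{(1-v)B}\ge1 .$$

Choosing $v=\sqrt B/(\sqrt A+\sqrt B)$ gives $\bar L(n)\ge(A^{-1/2}+B^{-1/2})^{-2}$. The following choices prove the claims for these $n$.

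| $n$ | $r$ | $a$ | $A$ | $B$ | bound exceeds |
|---|---|---|---|---|---|
| 3 | 5/8 | 5/8 | 40/169 | 195/512 | 0.0740 |
| 4 | 2/3 | 2/3 | 114/625 | 38/81 | 0.0691 |
| 5 | 2/3 | 2/3 | 78/625 | 130/243 | 0.0567 |
| 6 | 1/3 | 2/3 | 363/4096 | 422/729 | 0.0457 |

Consider now $n\ge7$. Let $v=2/5$ and $a=10^{-1/n}$, so that $a^n=1/10$ and $a>0.719$. Let $G^0$ put probability $a$ on $0$ and $1-a$ on $v$. Under $G^1$, an offer is drawn from $G^0$ with probability $a$ and equals $1$ otherwise.

A sequence of $t$ offers in $\{0,v\}$ is $a^t$ times as likely under $G^1$ as under $G^0$. Write $\tau$ for the stopping round and $E^0$ for expectation under $G^0$. Then

$$v-\pi(s,G^0)=E^0[v-V_\tau],\qquad 1-\pi(s,G^1)\ge E^0[a^\tau(1-V_\tau)], \tag{5}$$

with equality in the second relation if $s$ always accepts an offer of $1$.

Both bounds will come from one auxiliary stopping problem under $G^0$. Accepting $v$ with $j$ offers still to come costs $(1-v)a^{-j}$. Accepting $0$ costs $Z$ in the last round and at least $Z$ earlier, where $Z\ge1$. The least expected cost $C_j$ with $j$ offers to come satisfies

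$$C_0=Z,\qquad C_{j+1}=aC_j+(1-a)\min\{(1-v)a^{-j},\,C_j\}.$$

Since $C_j$ is nonincreasing and $a^{-j}$ is increasing, it is optimal to accept $v$ in the last $J$ rounds only, for some $J$. Solving the linear recursion for each $J$ shows that the least expected cost is

$$\Psi(Z)=\min_{0\le J\le n}\left\{\sigma a^{-J}+(Z-\sigma)a^J\right\},\qquad \sigma=\frac{(1-v)a}{1+a}\in(0.25,\,0.3).$$

The sum of the right-hand sides in (5) is $a^n$ times an expected cost in this problem, with $Z=1+v/a^n=5$. So it is at least $a^n\Psi(5)$. For the informed agent we have $v-U_n(G^0)=va^n$. The equality case of (5) also gives $1-U_n(G^1)\le a^n\Psi(1)$. Therefore

$$L(s,G^0)+L(s,G^1)\ge\tfrac1{10}\big(\Psi(5)-v-\Psi(1)\big).$$

By the inequality between arithmetic and geometric means, $\Psi(5)\ge2\sqrt{\sigma(5-\sigma)}$. The number $\sqrt{\sigma/(1-\sigma)}$ lies in $[a^n,1]$, so some $a^J$ is within a factor $a^{\pm1/2}$ of it. This choice of $J$ gives

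$$\Psi(1)\le\sqrt{\sigma(1-\sigma)}\,\big(a^{1/2}+a^{-1/2}\big)=\sqrt{(1-v)(1+va)} .$$

Consequently

$$\bar L(n)\ge\frac1{20}\left(2\sqrt{\sigma(5-\sigma)}-0.4-\sqrt{0.6\,(1+0.4a)}\right).$$

For $a\in[0.719,1]$, the derivative of the first term in parentheses with respect to $a$ exceeds $0.5$, and that of the last square root is below $0.14$. So the bound increases in $a$. It exceeds $0.0452$ at $a=0.719$ and exceeds $0.0529$ at $a=1$. As $a\to1$ when $n\to\infty$, the proof is complete. ■

## 4 Many Alternatives

With two offers, forbidding randomization doubles minimax loss. In a long search the agent can instead use the arrival time of a good offer as her random device.

**Proposition 4 (Randomization Is Dispensable in the Limit)** *The sequences $\bar L(n)$ and $\bar L_d(n)$ converge to a common limit $\bar L(\infty)$, and $0.0529<\bar L(\infty)<0.1304$.*

The statement concerns the minimax values over all rules, including those that learn from past offers. The proof turns a nearly minimax rule for $m$ offers into a deterministic rule that performs almost as well for all sufficiently large $n$. The idea of extracting randomness from the order of observations goes back to von Neumann (1951). Borodin, Karavasilis and Zhang (2025) use it to simulate online algorithms that need few random bits.

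**Proof.** Fix $m>32$ and let $\varepsilon=m^{-1/5}<1/2$. We will show that

$$\limsup_{n\to\infty}\bar L_d(n)\le\bar L(m)+5\varepsilon. \tag{6}$$

Letting $m\to\infty$ along a suitable subsequence then gives $\limsup\bar L_d(n)\le\liminf\bar L(n)$. Since $\bar L(n)\le\bar L_d(n)$, both sequences converge to the same limit. Propositions 1 and 3 give the numerical bounds.

Let $s$ be a rule for $m$ offers with maximal loss at most $\bar L(m)+\varepsilon$. We may assume that $s$ rejects an offer of $0$ before round $m$. Let $P_i$ be the probability that $s$ has stopped by round $i$, given the first $i$ offers. Then $s$ can be implemented by drawing one number $\xi$ uniformly from $(0,1]$ and stopping at the first $i$ with $P_i\ge\xi$.

Let $s^K$ be the same procedure with $\xi$ uniform on $\{1/K,2/K,\dots,1\}$. On every sequence of offers, the probability of stopping in any given round changes by at most $1/K$. So the maximal loss of $s^K$ is at most $\bar L(m)+\varepsilon+m/K$. Note that $s^K$ does not need to know $\xi$ until it meets a positive offer.

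For large $n$ put

$$r=\lceil\varepsilon^2n\rceil,\qquad r'=\lceil\varepsilon n\rceil,\qquad K=\lfloor(n-r-r')/m\rfloor .$$

Consider the following deterministic rule.

1. Reject the first $r$ offers and let $z$ be their maximum. Call a later offer *high* if it exceeds $z$.
2. Divide the next $mK$ offers into $m$ blocks of length $K$. Report to $s^K$, as its $i$th offer, the excess over $z$ of the first high offer in block $i$, or $0$ if there is none. Take $K\xi$ to be the position, within its block, of the first high offer of this phase. Accept a reported high offer if $s^K$ stops on it, and reject all other offers.
3. If nothing has been accepted, accept the first remaining offer that is at least $z$, or else the last offer.

Two events can make this rule fail. Let $\mathcal A$ be the event that some block contains two or more high offers. Let $\theta=1-G(z)$ be the conditional probability that an offer is high. We have $P(\theta>t)\le(1-t)^r$ for $t\in[0,1]$, so $E\theta^2\le2/r^2$. Hence

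$$P(\mathcal A)\le m\binom K2E\theta^2\le\frac{mK^2}{r^2}\le\frac1{m\varepsilon^4}=\varepsilon .$$

Let $\mathcal B$ be the event that the last $r'$ offers are all below $z$. By exchangeability, $P(\mathcal B)\le r/(r+r')$.

Let $Y_i$ be the positive part of the difference between the maximum of block $i$ and $z$. Given $z$, the $Y_i$ are independent with a common distribution $G_z$ on $[0,1]$.

For the analysis only, define $\xi'$ as follows. In the first block with $Y_i>0$, choose uniformly one of the positions at which the block maximum is attained, and divide it by $K$. If there is no such block, draw $\xi'$ uniformly from $\{1/K,\dots,1\}$. By symmetry within blocks, $\xi'$ is uniform given $z,Y_1,\dots,Y_m$. So the payoff $Y^*$ of $s^K$ on the offers $Y_1,\dots,Y_m$ with random number $\xi'$ satisfies

$$E[Y^*\mid z]\ge U_m(G_z)-\bar L(m)-\varepsilon-m/K .$$

Outside $\mathcal A$, the reported offers are the $Y_i$, and $\xi=\xi'$ whenever $\xi$ is needed. So outside $\mathcal A\cup\mathcal B$ the agent receives at least $z+Y^*$. She does so in phase 2 if $Y^*>0$, and in phase 3 if $Y^*=0$. As $z+Y^*\le1$, her expected payoff is at least

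$$E[z+Y^*]-P(\mathcal A)-P(\mathcal B).$$

An informed agent facing $mK$ offers can only gain if she sees each block at once and receives the larger of $z$ and the maximum of the block in which she stops. So $U_{mK}(G)\le z+U_m(G_z)$ for every $z$. By (1), $U_n(G)-U_{mK}(G)\le(r+r'+m)/n$.

Combining these estimates, for every $G$ the loss of the deterministic rule is at most

$$\bar L(m)+2\varepsilon+\frac mK+\frac r{r+r'}+\frac{r+r'+m}{n}.$$

As $n\to\infty$ this converges to $\bar L(m)+3\varepsilon+\varepsilon/(1+\varepsilon)+\varepsilon^2$, which is at most $\bar L(m)+5\varepsilon$. This proves (6). ■

## 5 Conclusion

With independent offers from one distribution on a known interval, search without a prior remains inexpensive however many alternatives there are. One simple rule keeps loss below $13.04$ percent of the range of offers, and no rule can guarantee $4.5$ percent. The advantage of randomizing, which is central with two offers, vanishes in long searches.

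We have not determined $\bar L(n)$ for any $n\ge3$, nor the limit $\bar L(\infty)$. Our bounds differ by a factor of less than three. By Proposition 2, cutoff rules can close very little of this gap when $n$ is large. The open question is how much an agent gains by adjusting her reservation price to the offers she has rejected.
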